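# Coupon Advertising in Online Social Systems: A Constant Number of Simulations Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coupon advertising, a seller offers a discount to some users of a social network and earns the full price from the users they influence. Tong, Wu and Du obtained a $(\frac12-\epsilon)$-approximation of the optimal profit using $\tilde O(n^3)$ forward simulations on a network of $n$ users, and asked how much sampling the problem really needs. We show that the number of simulations need not depend on the network at all. If a coupon holder pays a fraction $r$ of the price, then $O(1/r)$ simulations suffice for a polynomial-time approximation with ratio strictly greater than $\frac12$. The algorithm reads only the simulation records. It works in every submodular threshold network, including those in which reverse reachable sets do not exist. A simpler algorithm achieves $\frac12-\epsilon$ in time linear in the network size. We also prove that $\Omega(1/r)$ simulations are necessary for any fixed ratio above $\frac14$, and that $\Omega(n/\log n)$ are necessary if one assumes only that the expected spread is submodular. The main tool is a truncation theorem for the cascades caused by single coupons.

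## 1 Introduction

Viral marketing starts with a few seed buyers and relies on them to bring in others. In the standard diffusion models [1], [2], the expected number of adopters is a submodular function of the seed set. Here a set function $h$ is submodular if
$$h(S+v)-h(S)\ \ge\ h(T+v)-h(T)$$
whenever $S\subseteq T$ and $v\notin T$, where $S+v$ stands for $S\cup\{v\}$.

Tong, Wu and Du [3] study the case in which the product has price $P$ and each seed receives a coupon of value $C$. Their profit maximization (PM) problem asks for the most profitable seed set. The profit is submodular but not monotone, and its values have to be estimated. The cost of an algorithm is therefore dominated by sampling.

**Forward Vs. Reverse Sampling.** Let $r=(P-C)/P$. The forward algorithm SPM of [3] uses $O(n^3\log n/(\epsilon^2r^2))$ simulations, and the variant RPM stores $O(n^2\log n/(\epsilon^2r^2))$ realizations. The reverse algorithms RA-T and RA-S use $O(n/(\epsilon^2r^2))$ reverse reachable sets. All four have ratio $\frac12-\epsilon$. The authors conclude that forward sampling does not scale, and they name the number of samples as the main question left open.

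**Beyond Triggering Models.** Reverse sampling is tied to triggering models. It does not apply, for example, to a user with three friends who adopts with probability $\frac12$ after one friend adopts and with certainty after two do. Such behavior is covered by the submodular threshold model [1], [2]. In that model the standard tool is forward simulation, and the usual algorithms spend at least one simulation per user.

**This paper.** We show that forward sampling is enough for the PM problem in every submodular threshold network.

- The forward sampling (FS) algorithm has expected ratio $\frac12-\epsilon$ and uses $O(\epsilon^{-6}/r)$ simulations in total. Its running time is linear in the network size (Theorem 2).
- The FS-C algorithm adds one directed cut computation. It has ratio $0.5005$ and uses $O(1/r)$ simulations (Theorem 3). Thus the barrier of $\frac12$ for general submodular maximization [4] does not apply to coupons, even when the local influence functions are arbitrary monotone submodular functions.
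- An algorithm that knows the network only through simulations needs $\Omega(1/r)$ of them for any fixed ratio above $\frac14$ (Theorem 4). So $\Theta(1/r)$ is the correct order.
- If thresholds may be correlated, $\Omega(n/\log n)$ simulations are needed even when the spread remains submodular (Theorem 5).

One simulation, with seeds released one at a time, displays a marginal gain for every seed. The obstacle is that these gains are heavy-tailed: a user may owe most of its expected gain to a giant cascade of probability $1/n$. We prove that large cascades essentially arise in two ways. They pass through a small fixed set of hubs, which can be seeded at negligible cost, or they follow long paths. Long paths make the spread strictly concave, and this concavity pays for ignoring them.

Our results are theoretical. The absolute constants in the upper bounds are very large, the margin over $\frac12$ is small, and we report no experiments.

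**Organization.** Sec. 2 discusses earlier work and Sec. 3 defines the model. Sec. 4 studies single cascades. Secs. 5 and 6 present the two algorithms, Sec. 7 gives the lower bounds, and Sec. 8 concludes. Two longer proofs appear in the appendix.

## 2 Related Work

**Influence Maximization.** Kempe *et al.* [1] introduced the triggering and general threshold models. Mossel and Roch [2] proved that submodular threshold functions give a submodular spread, and our Lemma 1 is a variant of their threshold coupling. Reverse sampling is due to Borgs *et al.* [5]. Seddighin [6] and Zhang [7] recently made it nearly linear for every budget, the latter by using random seeds to shorten reverse searches. Sadeh *et al.* [8] bound the number of simulations in terms of the budget, the diffusion length and $\log n$; see also Spaeh *et al.* [9] for general models. Reading marginal gains along a random order is familiar from Shapley value estimation [10].

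**Profit Maximization.** Lu and Lakshmanan [11] and Tang *et al.* [12] study influence minus seed cost. The guarantees in [3] and [12] rest on the double greedy algorithm of Buchbinder *et al.* [13]. An objective of the form (1) below also arises in the influence-and-exploit strategies of Hartline *et al.* [14]. Fotakis and Siminelakis [15] apply semidefinite programming to an additive version of that model. For PM in submodular threshold networks, we know of no earlier linear-time algorithm, simulation bound independent of $n$, or ratio above $\frac12$.

**Techniques.** Roughgarden and Wang [16] use one online learner per element for unconstrained submodular maximization. Restricting probabilities to $[\frac14,\frac34]$ goes back to Trevisan's rounding for directed cuts [17]. Ene and Nguyen [18] prove a linearized double greedy inequality on this box, using gradients along segments that end at $\mathbf 0$ and $\mathbf 1$. Our Lemma 5 is a coupon-specific inequality that uses only truncated gradients at one interior point. The device of writing a random set as a union of independent sparser sets also appears in [18]. Li *et al.* [19] exploit slack in the double greedy analysis, and Sec. 6 is in the same spirit. Our second moment calculation follows the tree-graph method of Aizenman and Newman [20].

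## 3 Preliminaries

### 3.1 System Model

**Influence Model.** The network has a set $V$ of $n$ users and $m$ directed edges.

**Definition 1 (Submodular Threshold Network).** Each user $v$ has a monotone submodular function $g_v:2^V\to[0,1]$ with $g_v(\emptyset)=0$. It depends only on the in-neighbors of $v$, and not on $v$ itself. The thresholds $\theta_v$ are independent and uniform on $(0,1]$. The seeds adopt, and any other user $v$ adopts once the set $A$ of adopters satisfies $g_v(A)\ge\theta_v$.

**Coupon System.** As in [3], every user accepts the discounted price $P-C$, where $0\le C<P$. A user who would not pay the full price has $g_v\equiv0$.

**Runs.** A *run* processes users one at a time. Let $A$ be the set processed so far. An unprocessed user $v$ is *triggered* if $\theta_v\le g_v(A)$ and *free* otherwise. If $v$ becomes triggered when $u$ is processed, then $u$ is the *parent* of $v$.

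The *history* lists the users processed and triggered at each step. It may also contain auxiliary random choices that are independent of the thresholds. The next user may be any unprocessed user, chosen as a function of the history. Given the history, the thresholds of the free users are independent, and $\theta_v$ is uniform on $(g_v(A),1]$.

To *release* a user $j$, we process $j$ if it is unprocessed, and then process triggered users until none is left. This is done depth-first, taking the most recently triggered user and breaking ties by index. After the members of $S$ have been released in any order, $A$ is the set of adopters under the seed set $S$.

**Definition 2 (Simulation).** A simulation takes a list of users, draws fresh thresholds, releases the listed users in order, and returns the history.

This is an ordinary forward simulation of the listed seed set, with its log retained. It costs $O(n+m)$ operations and evaluations of the functions $g_v$. Our algorithms know $V$ and $r$ and otherwise use only simulations.

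A triggering model with triggering sets $T_v$ is the special case $g_v(S)=\Pr[T_v\cap S\ne\emptyset]$. In both descriptions each step triggers the free users independently and with the same probabilities, so the histories have the same law. Hence Definition 1 includes the T-C model of [3], and with it the independent cascade and linear threshold models.

### 3.2 Problem Definition

We scale the price to $P=1$, so that $C=1-r$. Let $\pi(S)$ be the expected number of adopters, and let $h_w(S)$ be the probability that $w$ adopts under the seed set $S\setminus\{w\}$. The profit is
$$f(S)=\pi(S)-(1-r)|S|=r|S|+\sum_{w\notin S}h_w(S).\tag{1}$$

**Problem 1 (Profit Maximization).** Find a set $S\subseteq V$ that maximizes $f(S)$.

Let $V_{opt}$ be optimal and let $\mathrm{OPT}=f(V_{opt})$. Each $h_w$ is monotone and submodular [2]. Moreover, $h_w(\emptyset)=0$, $h_w\ge g_w$ and $h_w(V)=g_w(V)$. We measure errors with
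$$W=\sum_w g_w(V),\qquad \Gamma=rn+W.$$
A uniformly random set has expected profit at least $rn/2+W/4$, so
$$\Gamma/4\le \mathrm{OPT}\le\Gamma.\tag{2}$$

### 3.3 Random Seed Sets

For $x\in[0,1]^V$, let $R_x$ contain each $v$ independently with probability $x_v$. We write $h(x)=\mathbb E[h(R_x)]$ for the multilinear extension of a set function $h$. If $h$ is submodular, the second partial derivatives of this extension are nonpositive. It is therefore concave in nonnegative directions.

Define the *intercepts*
$$I_w(x)=h_w(x)-\langle x,\nabla h_w(x)\rangle,\qquad I(x)=\sum_w I_w(x).$$
They measure how far the functions $h_w$ are from linear. By concavity,
$$h_w(y)\le I_w(x)+\langle y,\nabla h_w(x)\rangle\qquad\text{for } 0\le y\le x.\tag{3}$$
In particular, $I_w(x)\ge0$. Integration by parts along the segment from $\mathbf 0$ to $x$ gives
$$I(x)=\int_0^1 t\,q_x(t)\,dt,\qquad q_x(t)=-\sum_{w,j,u}x_jx_u\,\partial_j\partial_uh_w(tx)\ge0.\tag{4}$$
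We work in the box $Q=[\frac14,\frac45]^V$.

## 4 Cascades of a Single Coupon

### 4.1 Monotonicity

**Definition 3 (Cascade).** Consider any moment of a run, a set $B\subseteq V$ and an unprocessed user $j$. The cascade $\mathcal C_j^B$ is the smallest set $\mathcal C$ that contains every free user $v\notin B+j$ with $\theta_v\le g_v(A\cup \mathcal C+j)$. If $j$ is processed, then $\mathcal C_j^B=\emptyset$. We write $\mathcal C_j=\mathcal C_j^\emptyset$. Its *indirect part* is
$$\mathcal J_j=\{v\in\mathcal C_j:\theta_v>g_v(A+j)\}.$$

Users in $B$, and users other than $j$ that are already triggered, neither join $\mathcal C_j^B$ nor pass it on. Clearly $\mathcal C_j^B\subseteq\mathcal C_j$.

**Lemma 1.** *Let $\Phi$ be a nondecreasing set function with $\Phi(\emptyset)=0$. Along any run, $\mathbb E[\Phi(\mathcal C_j^B)\mid\text{history}]$ and $\mathbb E[\Phi(\mathcal J_j)\mid\text{history}]$ are supermartingales.*

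*Proof.* Fix the history and let $u$ be processed next. We may assume that $j$ is unprocessed and $u\ne j$, since otherwise the new values are zero. For a free user $v\ne u$, put
$$a=g_v(A),\quad a'=g_v(A+j),\quad b=g_v(A+u),\quad b'=g_v(A+u+j).$$
Translate $(b,b']$ by $a-b$, and translate $(b',1]$ by $a'-b'$. The first image lies in $(a,a']$ by submodularity, and the second lies in $(a',1]$ by monotonicity. Extend this map to a measure-preserving bijection of $(a,1]$, and let $\theta'_v$ be the image of $\theta_v$. Leave all other thresholds unchanged. Given the history, $\theta'$ and $\theta$ have the same law.

Suppose that $b<\theta_v\le g_v(A\cup T+u+j)$ for some set $T$. If $\theta_v\le b'$, then $\theta'_v\le a'$. If $\theta_v>b'$, then
$$a'<\theta_v'\le a'+g_v(A\cup T+u+j)-b'\le g_v(A\cup T+j).$$
By induction on the order in which users join the cascade, the new cascade under $\theta$ is contained in the old cascade under $\theta'$. The same holds for the indirect parts, because $\theta_v>b'$ implies $\theta'_v>a'$. ∎

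Let $\mathbb E_y$ and $\Pr_y$ refer to the moment after $R=R_y$ has been released. For $w\ne j$,
$$\Pr\nolimits_y[w\in\mathcal C_j]=(1-y_j)(1-y_w)\,\partial_jh_w(y).\tag{5}$$
If $y\le x$, we can couple $R_y\subseteq R_x$ and release $R_y$ first. Lemma 1 then gives
$$\mathbb E_x\Phi(\mathcal C_j^B)\le\mathbb E_y\Phi(\mathcal C_j^B),\qquad \mathbb E_x\Phi(\mathcal J_j)\le\mathbb E_y\Phi(\mathcal J_j).\tag{6}$$
These inequalities also hold conditionally on $j,w\notin R$, by setting those coordinates to zero.

### 4.2 Depth and Truncation

After releasing $R$, release $j$ in two phases. First process $j$ and then $\mathcal C_j^B$ depth-first, postponing any triggered member of $B$. Then complete the diffusion. The parents assigned in the first phase make $\mathcal C_j^B+j$ a tree rooted at $j$. Let $N_{jw}$ be the number of users strictly between $j$ and $w$ in this tree, with $N_{jw}=0$ if $w\notin\mathcal C_j^B$.

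**Lemma 2.** *For $w\neq j$, we have $\mathbb E_y[N_{jw}\mid j,w\notin R]\le-\sum_u\partial_j\partial_uh_w(y)$.*

*Proof.* Fix $u\notin\{j,w\}$. A member of $R$ is not in the tree, so it suffices to bound the probability that $u$ lies between $j$ and $w$, conditionally on $j,w,u\notin R$.

Consider the supermartingale $M=\Pr[w\in\mathcal C_u\mid\text{history}]$ during the release of $j$. Its initial and final expectations are the values of $\partial_uh_w$ at $y$ with $y_j$ replaced by $0$ and by $1$, respectively. Their difference is $-\partial_j\partial_uh_w(y)$.

Stop just before $u$ is processed in the first phase, or at the end if this never happens. In a depth-first run, all descendants of $u$ belong to $\mathcal C_u$ as defined just before $u$ is processed. Also, the final value of $M$ is zero whenever $u$ is processed. Optional stopping gives
$$\Pr[u\text{ lies between }j\text{ and }w]+\mathbb E[M_{\rm final}]\le\mathbb E[M_{\rm initial}].$$
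Summing over $u$ proves the lemma. ∎

For $x\in Q$, define the weighted size
$$Y_x(T)=\sum_{w\in T}\frac1{1-x_w}\le5|T|.$$
The weights cancel the factor $1-x_w$ in (5).

**Lemma 3.** *For $x\in Q$, we have $\sum_j\mathbb E_xY_x(\mathcal J_j)\le24\,I(x)$.*

*Proof.* Let $Z=\sum_{j,w}x_j\Pr_x[w\in\mathcal J_j\mid j,w\notin R]$. For $B=\emptyset$, the event $w\in\mathcal J_j$ implies $N_{jw}\ge1$. By (6), Lemma 2 and $x_u\ge\frac14$, we have $Z\le4q_x(t)$ for every $t\in[0,1]$. Hence $Z\le8I(x)$ by (4). The required sum is at most $3Z$, because $1-x_j\le3x_j$. ∎

The next theorem is our main structural result. Neither the hub set $B$ nor the factors $\lambda_j$ depend on $x$. The algorithms never need to know them.

**Theorem 1 (Truncation).** *There is an absolute constant $\Lambda\ge1$ with the following property. Let $0<\epsilon\le\frac1{20}$ and $K=(\Lambda/\epsilon)^3$. Every submodular threshold network has a set $B$ and numbers $\lambda_j\ge1$ such that $\lambda_j=1$ for $j\notin B$,*
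$$\sum_{j\in B}\lambda_j\le\epsilon W,$$
*and, for every $x\in Q$,*
$$\sum_{j}\mathbb E_x\big(|\mathcal C_j^B|-\lambda_jK\big)^+\le\frac{I(x)}{30}+2\epsilon W.$$

*Proof.* See Appendix A.1. ∎

### 4.3 An Upper Bound on the Optimum

From now on, fix $\epsilon$, $K$, $B$ and $\lambda$ as in Theorem 1. Let $O=V_{opt}\cup B$, with indicator vector $o$. Adding a seed lowers the profit by at most one, so
$$f(O)\ge\mathrm{OPT}-\epsilon W.\tag{7}$$
For $x\in Q$, define
$$U(x)=r|O|+\sum_{w\notin O}h_w(x)+\sum_{j\in O}\mathbb E_xY_x(\mathcal C_j^B).$$

**Lemma 4.** *For $x\in Q$, we have $f(O)\le U(x)$.*

*Proof.* Fix $w\notin O$, condition on $w\notin R$, and release $R$. Then go through $O$ in a fixed order. For each $j$ that is still unprocessed, process $j$ and then triggered users outside $B$ until none is left.

Between these stages, all triggered users lie in $B$. So the stage of $j$ processes exactly $j$ and its current cascade $\mathcal C_j^B$. By Lemma 1 and optional stopping, this stage processes $w$ with probability at most $\Pr_x[w\in\mathcal C_j^B]/(1-x_w)$.

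Since $B\subseteq O$, no triggered user remains at the end. Every adopter under $O$ has therefore been processed, and
$$h_w(O)\le h_w(x)+\sum_{j\in O}\frac{\Pr_x[w\in\mathcal C_j^B]}{1-x_w}.$$
Sum over $w\notin O$ and use (1). ∎

## 5 FS Algorithm

Each user has a coupon probability in $[\frac14,\frac34]$. The probability rises when the user's coupon brings in other buyers. It falls when the user has already bought before the coupon arrives. One simulation updates all users.

**Algorithm 1: FS**

1. Set $\eta=\epsilon^2/K$, $\ell=\lceil K/(\epsilon^3r)\rceil$ and $\mu=\mathbf 0$.
2. Repeat the following for $\ell$ rounds.
   - (a) Set $p=\frac14\mathbf 1+\frac12\mu$. Draw independent uniform $\rho_j\in[0,1]$ and put $s_j=\rho_j-p_j$.
   - (b) Run one simulation on the users with $s_j\le\epsilon$, listed by increasing $s_j$.
   - (c) For each $j$ with $0<s_j\le\epsilon$, let $x=p+s_j\mathbf 1$, and let $\mathcal C_j$ be the set of other users who adopted during the release of $j$. Set
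   $$\xi_j^+=r+\frac{1-x_j}{\epsilon}\min\{Y_x(\mathcal C_j),5K\},\qquad \xi_j^-=\frac1\epsilon\,\mathbb 1[j\text{ adopted before its release}].$$
   For all other users, set $\xi_j^+=r$ and $\xi_j^-=0$.
   - (d) Replace $\mu$ by the projection of $\mu+\eta(\xi^+-\xi^-)$ onto $[0,1]^V$.
3. Take the vector $p$ of a uniformly random round and a uniform $s\in[0,\epsilon]$. Put $\hat x=p+s\mathbf 1$ and return $S_1=R_{\hat x}$.

### 5.1 Performance Guarantee

Fix $\mu\in[0,1]^V$ and $s\in[0,\epsilon]$. Let $x=(\frac14+s)\mathbf 1+\frac12\mu$, which lies in $Q$. Write
$$\alpha_j=h_j(x),\quad b_j=\mathbb E_xY_x(\mathcal C_j),\quad b_j^B=\mathbb E_xY_x(\mathcal C_j^B),\quad \bar b_j=\mathbb E_x\min\{Y_x(\mathcal C_j),5K\}.$$
By (5) and the definition of $I$,
$$W\ge\sum_j\alpha_j=I(x)+\sum_j\frac{x_j}{1-x_j}\,b_j.\tag{8}$$

**Lemma 5.** *With this notation,*
$$2f(x)-U(x)\ge\sum_j(\mu_j-o_j)(r+\bar b_j-\alpha_j)+\frac{I(x)}3-\sum_{j\in B}\lambda_j(1-\mu_j)\bar b_j-12\epsilon W.$$

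*Proof.* We have $f(x)=\sum_j(rx_j+(1-x_j)\alpha_j)$ and $2x_j=\mu_j+\frac12+2s$. Therefore
$$2f(x)-U(x)=r\sum_j(2x_j-o_j)+\sum_j(o_j-\mu_j)\alpha_j+\Big(\frac12-2s\Big)\sum_j\alpha_j-\sum_jo_jb_j^B.$$
The identity
$$\frac{x_j}2-\Big(2x_j-\frac12\Big)(1-x_j)=\frac{(2x_j-1)^2}2$$
shows that $\frac{x_j}{2(1-x_j)}\ge\mu_j$. Using (8), we obtain
$$2f(x)-U(x)\ge\sum_j(\mu_j-o_j)(r-\alpha_j)+\sum_j(\mu_jb_j-o_jb_j^B)+\frac{I(x)}2-2\epsilon W.\tag{9}$$

Let $z_j=5\,\mathbb E_x(|\mathcal C_j^B|-\lambda_jK)^+$. Since
$$\min\{Y_x(\mathcal C_j^B),5\lambda_jK\}\le\lambda_j\min\{Y_x(\mathcal C_j),5K\},$$
we have $b_j^B\le\lambda_j\bar b_j+z_j$. Also, $b_j\ge\bar b_j$ and $b_j\ge b_j^B$.

If $j\notin B$, then $\lambda_j=1$, and so
$$\mu_jb_j-o_jb_j^B\ge(\mu_j-o_j)\bar b_j-z_j.$$
If $j\in B$, then $o_j=1$, and so
$$\mu_jb_j-b_j^B\ge-(1-\mu_j)b_j^B\ge(\mu_j-1)\bar b_j-\lambda_j(1-\mu_j)\bar b_j-z_j.$$
Theorem 1 gives $\sum_jz_j\le I(x)/6+10\epsilon W$. Substituting these bounds in (9) completes the proof. ∎

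Define the *slack*
$$\Delta=\mathbb E\Big[U(\hat x)-f(O)+\frac{I(\hat x)}3\Big].$$
It is nonnegative by Lemma 4.

**Lemma 6.** $2\,\mathbb E[f(S_1)]\ge f(O)+\Delta-31\epsilon\Gamma$.

*Proof.* Fix a round and its vector $\mu$. The variable $s_j$ has density one on $(0,\epsilon]$. Given $s_j=s$, the users released before $j$ are distributed as $R_x$ conditioned on $j\notin R_x$. Hence $\mathbb E[\xi_j^+]$ and $\mathbb E[\xi_j^-]$ are the averages over $s\in[0,\epsilon]$ of $r+\bar b_j$ and $\alpha_j$, respectively.

Let $\xi=\xi^+-\xi^-$. In the same way, $\mathbb E[\xi_j^2]$ is at most the average of $2r^2+\frac2\epsilon(5K\bar b_j+\alpha_j)$. By (8), $\sum_j\bar b_j\le3W$, so $\mathbb E\|\xi\|^2\le32K\Gamma/\epsilon$.

Let $\mu'$ be the updated vector. As usual for projected gradient steps [21],
$$\|\mu'-o\|^2\le\|\mu-o\|^2+2\eta\langle\mu-o,\xi\rangle+\eta^2\|\xi\|^2.$$
Summing over the rounds and using $\eta\ell\ge1/(\epsilon r)$ gives
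$$\frac1\ell\sum_{\rm rounds}\mathbb E\langle\mu-o,\xi\rangle\ge-\frac n{2\eta\ell}-16\epsilon\Gamma\ge-17\epsilon\Gamma.\tag{10}$$

For the hubs we need a second estimate. Since $\eta\xi_j^+\le1$,
$$1-\mu_j'\le(1-\mu_j-\eta\xi_j^+)^++\eta\xi_j^-\le(1-\mu_j)(1-\eta\xi_j^+)+\eta\xi_j^-.$$
Summing over the rounds and using $\mathbb E[\xi_j^-]\le1$ gives
$$\frac1\ell\sum_{\rm rounds}\mathbb E[(1-\mu_j)\xi_j^+]\le\frac1{\eta\ell}+1\le2.\tag{11}$$

Now take the expectation of Lemma 5 at $x=\hat x$. The first sum contributes at least $-17\epsilon\Gamma$ by (10). The sum over $B$ has expectation at most $2\sum_{j\in B}\lambda_j\le2\epsilon W$ by (11). ∎

Combining Lemma 6 with (2) and (7) gives the following result.

**Theorem 2.** *For $0<\epsilon\le\frac1{20}$ and every submodular threshold network, the FS algorithm uses $O(\epsilon^{-6}/r)$ simulations and returns a set with*
$$\mathbb E[f(S_1)]\ge\Big(\frac12-64\epsilon\Big)\mathrm{OPT}.$$

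**Running time.** The keys $s_j$ are independent with density at most one, so bucket sort orders them in expected time $O(n)$. The cascades of one simulation are disjoint, so the update takes $O(n)$ time. The total expected cost is $O((n+m)\epsilon^{-6}/r)$ operations and evaluations of the functions $g_v$.

## 6 FS-C Algorithm

By Lemma 6, FS already exceeds the ratio $\frac12$ unless $\Delta$ is small. We show that when $\Delta$ is small, a directed cut in the graph of parents captures most of the optimum. The letter C stands for this cut. For a nonnegative matrix $X$, let
$$\mathrm{cut}_X(S)=\sum_{u\in S,\,w\notin S}X_{uw}.$$

**Algorithm 2: Cut Step**

1. Repeat the following $\ell'=\lceil\epsilon^{-10}/r\rceil$ times.
   - (a) Draw independent uniform $\rho_j\in[0,1]$. Run one simulation on the users with $\rho_j\le1-\epsilon$, listed by increasing $\rho_j$. All steps in the release of $j$ are said to occur at time $\rho_j$.
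   - (b) Set $X_{uw}=1/(1-t)$ if $u$ becomes the parent of $w$ at a time $t>2\epsilon$. Otherwise set $X_{uw}=0$.
2. Let $\bar X$ be the average of these matrices. Return a set $S_2$ that maximizes $r|S|+\mathrm{cut}_{\bar X}(S)$ within an expected factor of $0.87$.

Step 2 is a weighted maximum directed cut problem: add a sink with an edge of weight $r$ from every user. That problem has a randomized polynomial-time $0.87446$-approximation [22].

### 6.1 Performance Guarantee

Let $H=\mathbb E[X]$ and $L(S)=r|S|+\mathrm{cut}_H(S)$.

**Lemma 7.** *For all $w\in V$ and $T\subseteq V$,*
$$\sum_{u\in T}H_{uw}\le g_w(T),\qquad \sum_{u\in V}H_{uw}=h_w((1-\epsilon)\mathbf 1)-h_w(2\epsilon\mathbf 1).$$
*In particular, $L(S)\le f(S)$ for every $S$.*

*Proof.* Consider the same run with $w$ deleted. It is independent of $(\theta_w,\rho_w)$ and agrees with the real run until $w$ is triggered or released. Suppose it processes $u$ at time $t$, after the set $A$. Then $u$ is the parent of $w$ in the real run exactly when $\rho_w>t$ and $g_w(A)<\theta_w\le g_w(A+u)$. Hence
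$$H_{uw}=\mathbb E\big[(g_w(A+u)-g_w(A))\,\mathbb 1[2\epsilon<t\le1-\epsilon]\big],$$
where the integrand is zero if $u$ is never processed.

The sum over $u\in T$ is at most $g_w(T)$ by submodularity. The sum over $V$ telescopes, and the expected value of $g_w$ on the set processed by time $t$ is $h_w(t\mathbf 1)$. The last claim follows from $g_w\le h_w$. ∎

**Lemma 8.** $L(O)\ge f(O)-339\Delta-9\epsilon W$.

*Proof.* Fix $x\in Q$. Write $\bar O=V\setminus O$ and $c_w(T)=\sum_{j\in T}\partial_jh_w(x)$, and omit the argument $x$ from $I_w$, $I$ and $U$. By concavity and (3),
$$h_w(T)\le4h_w(\tfrac14\mathbf 1_T)\le4I_w+c_w(T).$$
Applying this to $O$ and to $\bar O$ gives
$$h_w(x)+\sum_{j\in O}(1-x_j)\partial_jh_w(x)\ge I_w+c_w(O)+\frac{c_w(\bar O)}4\ge h_w(O)+\frac{g_w(\bar O)}4-4I_w.\tag{12}$$

If $w\notin B$ lies in $\mathcal C_j\setminus\mathcal C_j^B$, then $w\in\mathcal J_j$. By (5) and Lemma 3, the left side of (12), summed over $w\in\bar O$, is therefore at most $U-r|O|+24I$. It follows that
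$$\sum_{w\in\bar O}g_w(\bar O)\le4(U-f(O))+112I.\tag{13}$$

Next, $h_w((1-\epsilon)\mathbf 1)\ge(1-\epsilon)g_w(V)$ by concavity. Since $c_w(V)\le4h_w(x)\le4g_w(V)$, inequality (3) gives $h_w(2\epsilon\mathbf 1)\le I_w+8\epsilon g_w(V)$. By Lemma 7,
$$\sum_{u\in O}H_{uw}\ge(1-9\epsilon)g_w(V)-I_w-g_w(\bar O).$$
Sum over $w\in\bar O$, and use (13) and $g_w(V)\ge h_w(O)$. This yields
$$L(O)\ge f(O)-4(U-f(O))-113I-9\epsilon W.$$
Taking the expectation at $x=\hat x$ proves the lemma. ∎

It remains to show that the cut does not overfit the simulations.

**Lemma 9.** $\mathbb E\big[\max_S(\mathrm{cut}_{\bar X}(S)-\mathrm{cut}_H(S))\big]\le3\epsilon\Gamma$.

*Proof.* See Appendix A.2. ∎

The FS-C algorithm fixes $\epsilon=10^{-7}$ and takes a confidence parameter $N\ge2$. It runs Algorithms 1 and 2 independently $O(\log N)$ times. It evaluates each resulting set with $O(r^{-1}\log N)$ fresh simulations and returns the set with the largest estimated profit.

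**Theorem 3.** *For every submodular threshold network, the FS-C algorithm runs in time polynomial in $n$, $1/r$ and $\log N$, and uses $O(r^{-1}\log^2N)$ simulations. With probability at least $1-1/N$, its output satisfies*
$$f(S)\ge0.5005\cdot\mathrm{OPT}.$$

*Proof.* We first show that $S_1$ or $S_2$ has expected profit at least $0.5006\,\mathrm{OPT}$. Suppose that $S_1$ does not. By Lemma 6, (2) and (7),
$$\Delta\le(0.0012+128\epsilon)\,\mathrm{OPT}.$$
Lemma 8 then gives
$$L(O)\ge\big(1-40\epsilon-339(0.0012+128\epsilon)\big)\mathrm{OPT}\ge0.58\,\mathrm{OPT}.$$
Since $\mathbb E[\bar X]=H$, Lemmas 7 and 9 give
$$\mathbb E[f(S_2)]\ge\mathbb E[L(S_2)]\ge0.87L(O)-3\epsilon\Gamma\ge0.504\,\mathrm{OPT}.$$

Profits are at most $\mathrm{OPT}$. So each repetition produces a set of profit at least $0.50055\,\mathrm{OPT}$ with probability at least $10^{-4}$. With probability at least $1-1/(2N)$, some repetition does so.

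In an evaluation, the number of non-seed adopters lies in $[0,n]$ and has mean at most $\Gamma$, and $n/\Gamma\le1/r$. By the Chernoff bound and (2), all estimates are within $0.00002\,\mathrm{OPT}$ of the true profits with probability at least $1-1/(2N)$. The theorem follows. ∎

## 7 Lower Bounds

In this section an algorithm knows $V$ and $r$, chooses its simulations adaptively, and has unlimited computing time. The terms $o(1)$ refer to $n\to\infty$.

**Theorem 4.** *Let $0<r\le\delta<\frac18$. For every algorithm that uses at most $\delta^2/r$ simulations, there is a linear threshold network on which $f(S)\le(\frac14+6\delta)\mathrm{OPT}$ with probability $1-o(1)$.*

*Proof.* Let $\gamma=r/\delta$ and let $T$ be a uniformly random subset of $V$. Put an edge of weight $\gamma/n$ from every member of $T$ to every user outside $T$. Then
$$f(S)=r|S|+\frac\gamma n\,|S\cap T|\cdot|V\setminus(S\cup T)|.$$

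The triggering sets can be generated as follows. Each user $w$, with probability $\gamma$, picks a uniformly random user $u$. The pick is a live edge if $u\in T$ and $w\notin T$. Draw the picks of all simulations in advance. Give the algorithm these picks, and tell it which of their endpoints belong to $T$. This determines all histories.

The picks are independent of $T$. With probability $1-o(1)$, they involve at most $(2\delta+o(1))n$ users. Given the revealed information, the memberships of the other users are fair coins independent of the output $S$. Hence $S$ and $T$ agree on at most $(\frac12+\delta+o(1))n$ users with probability $1-o(1)$. In that case
$$f(S)\le\gamma n\Big(\delta+\tfrac14(\tfrac12+\delta)^2+o(1)\Big).$$
Also with probability $1-o(1)$, we have $f(T)\ge\gamma n(\frac14-o(1))$. The ratio is then at most $\frac14+5\delta+\delta^2+o(1)$. Averaging over $T$ gives a fixed network. ∎

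The next result shows that Theorems 2 and 3 do not follow from submodularity of the spread alone.

**Theorem 5.** *Let $r\le0.01$, and modify Definition 1 so that all users share one uniform threshold. For every algorithm that uses at most $10^{-6}n/\ln(n+1)$ simulations, there is a network with monotone submodular spread on which $f(S)\le0.41\,\mathrm{OPT}$ with probability $1-o(1)$.*

*Proof.* Let $T$ contain each user independently with probability $\frac1{10}$, and let $g_w(S)=|(S\cap T)\setminus\{w\}|/n$. Either all non-seeds adopt or none does, so
$$\pi(S)=|S|+(n-|S|)\,|S\cap T|/n.$$
The marginal gains of this function are nonnegative and nonincreasing in $S$.

Given the list, a history is determined by the step, if any, at which all remaining users are triggered. Once its random bits are fixed, an algorithm using $\ell$ simulations therefore has at most $(n+1)^\ell$ possible outputs. By Hoeffding's inequality and a union bound, all of them satisfy $|S\cap T|\le|S|/10+n/1000$ with probability $1-o(1)$. Such a set has
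$$f(S)\le\Big(r+\frac1{40}+\frac1{1000}\Big)n\le0.036\,n,$$
whereas $f(T)\ge(0.09-o(1))n$ with probability $1-o(1)$. Averaging over $T$ gives a fixed network. ∎

## 8 Conclusion and Future Work

For coupon advertising, $\Theta(1/r)$ forward simulations are necessary and sufficient to obtain half of the optimal profit. The bound is independent of the size of the network, holds for all submodular threshold functions, and permits a ratio strictly above $\frac12$.

Three questions remain. The constant in Theorem 1 is exponential in the depth cutoff, and a polynomial bound would bring the analysis closer to practice. We have not determined the optimal dependence on $\epsilon$ for linear-time algorithms. Finally, the best ratio attainable from $O(1/r)$ simulations is open.

## Appendix A: Proofs

Both proofs use the local marginal gains
$$\delta_{uv}(R)=g_v(R+u)-g_v(R),\qquad a_{uv}(\tau)=\mathbb E[\delta_{uv}(R_{\tau\mathbf 1})].$$
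Each $\delta_{uv}$ is nonnegative and nonincreasing in $R$. Since $a_{uv}(\tau)=(1-\tau)\partial_ug_v(\tau\mathbf 1)$, concavity gives
$$\sum_ua_{uv}(\tau)\le g_v(V)/\tau.\tag{14}$$

If $y\ge k\tau\mathbf 1$, then $R_y$ can be coupled to contain $k$ independent copies of $R_{\tau\mathbf 1}$. Consider any list of at most $k$ pairs $(u,v)$, with repetitions allowed. Using a different copy for each pair gives
$$\mathbb E\prod\delta_{uv}(R_y)\le\prod a_{uv}(\tau).\tag{15}$$

### A.1 Proof of Theorem 1

**The hubs.** Set
$$d=2000,\qquad \tau=\frac1{16d},\qquad \Lambda=2\tau^{-d},\qquad D=\Lambda/\epsilon,$$
so that $K=D^3$. Let $a$ be the matrix $(a_{uv}(\tau))$, and define
$$\kappa_{jw}=\sum_{k=1}^d(a^k)_{jw},\qquad \kappa_j=\sum_w\kappa_{jw}.$$
By (14), $\sum_j(a^k)_{jw}\le\tau^{-k}g_w(V)$. Hence $\sum_j\kappa_j\le\Lambda W$. Put
$$B=\{j:\kappa_j>D\},\qquad \lambda_j=\max\{1,\kappa_j/D\}.$$
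Then $\sum_{j\in B}\lambda_j\le\Lambda W/D=\epsilon W$.

Now fix $x\in Q$ and $t\in[\frac12,1]$, and let $y=tx\ge\frac18\mathbf 1$. Release $R=R_y$ and then $j$, as in Sec. 4.2. Let $Z_j$ be the number of users at depths $1,\dots,d$ in the tree of $\mathcal C_j^B$. Let $Z_j'$ be the number at greater depth.

**The probability of a subtree.** Let $F$ be a set of at most $2d$ directed edges with distinct heads. We claim that
$$\Pr[\text{the tree contains }F]\le\prod_{(u,v)\in F}a_{uv}.\tag{16}$$

Condition on $R$ and follow the run from its beginning. For $(u,v)\in F$, let
$$M_{uv}=\frac{\delta_{uv}(R)}{1-g_v(A)}$$
as long as $v$ is free and $u$ is unprocessed. When this first fails, freeze $M_{uv}$. Its frozen value is $1$ if $u$ has just become the parent of $v$ and the release of $R$ was already complete. Otherwise its frozen value is $0$.

Consider one step for an unfrozen factor.

- If the step processes $u'\notin\{u,v\}$, then $v$ stays free with probability $(1-g_v(A+u'))/(1-g_v(A))$. So the expectation of $M_{uv}$ does not increase.
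- If the step processes $u$ after $R$ has been released, then $A\supseteq R$. So $v$ is triggered with probability at most $\delta_{uv}(R)/(1-g_v(A))=M_{uv}$.
- In every other case, $M_{uv}$ becomes zero.

The heads are distinct, so the next values of the factors are conditionally independent. Their product is therefore a nonnegative supermartingale. It starts at $\prod_F\delta_{uv}(R)$ and ends at $1$ if the tree contains $F$. Taking the expectation over $R$ and using (15) proves (16).

**The shallow part.** The variable $Z_j^2$ counts ordered pairs of users at depths $1,\dots,d$. Classify each pair by its lowest common ancestor $z$. The pair determines a path from $j$ to $z$ and two paths leaving $z$. Together these paths have at most $2d$ edges, with distinct heads.

By (16), the pairs with $z=j$ contribute at most $\kappa_j^2$ in expectation. A fixed $z\ne j$ contributes at most $\kappa_{jz}(1+\kappa_z)^2$, where the $1$ allows a path leaving $z$ to be empty. Such a $z$ lies outside $B$, so $\kappa_z\le D$. Thus
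$$\mathbb E[Z_j^2]\le\kappa_j^2+4D^2\kappa_j.$$
We have $(Z-c)^+\le Z^2/(4c)$ for $c>0$, and $\lambda_jK=D^2\max\{D,\kappa_j\}$. Therefore
$$\sum_j\mathbb E(Z_j-\lambda_jK)^+\le\sum_j\frac{2\kappa_j}D\le2\epsilon W.\tag{17}$$

**The deep part.** A user $w$ at depth greater than $d$ has $N_{jw}\ge d$. By Lemma 2 and $x_jx_u\ge\frac1{16}$,
$$\sum_j\mathbb E[Z_j']\le\frac{16\,q_x(t)}d.\tag{18}$$

**Combining the two parts.** Since $|\mathcal C_j^B|=Z_j+Z_j'$, inequalities (6), (17) and (18) give
$$\sum_j\mathbb E_x(|\mathcal C_j^B|-\lambda_jK)^+\le\sum_j\mathbb E_{tx}(|\mathcal C_j^B|-\lambda_jK)^+\le2\epsilon W+\frac{16\,q_x(t)}d.$$
By (4), the average of $q_x(t)$ over $t\in[\frac12,1]$ is at most $4I(x)$. The theorem follows because $64/d\le1/30$. ∎

### A.2 Proof of Lemma 9

In one simulation, include the numbers $\rho_j$ in the initial history. Consider the step that processes $u$, at time $t$ and after the set $A$. Put $\omega=\mathbb 1[t>2\epsilon]/(1-t)$, so that $0\le\omega\le1/\epsilon$. The conditional expectation of $X_{uw}$ just before this step is
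$$G_{uw}=\omega\cdot\frac{g_w(A+u)-g_w(A)}{1-g_w(A)}$$
if $w$ is free. Set $G_{uw}=0$ if $w$ is not free or if $u$ is never processed. Then $\mathbb E[G]=H$. Let $\bar G$ be the average of $G$ over the $\ell'$ simulations.

**From $\bar X$ to $\bar G$.** At each step the free users are triggered independently. Since $\epsilon^2\omega\le\epsilon$, the conditional expectation of $\exp(\epsilon^2X_{uw})$ is at most $\exp((1+\epsilon)\epsilon^2G_{uw})$. Applying this step by step, we obtain for every fixed $S$
$$\mathbb E\exp\Big(\epsilon^2\ell'\big(\mathrm{cut}_{\bar X}(S)-(1+\epsilon)\,\mathrm{cut}_{\bar G}(S)\big)\Big)\le1.$$
Sum over the $2^n$ sets and apply Jensen's inequality. Since $\mathbb E\sum_{u,w}\bar G_{uw}\le W$ by Lemma 7,
$$\mathbb E\max_S\big(\mathrm{cut}_{\bar X}(S)-\mathrm{cut}_{\bar G}(S)\big)\le\frac{n\ln2}{\epsilon^2\ell'}+\epsilon W\le\epsilon\Gamma.\tag{19}$$

**From $\bar G$ to $H$.** Write $G=G'+G''$, where $G''$ keeps the entries whose step has $g_w(A)>1-\epsilon^2$. A user triggered at such a step has $1-\epsilon^2<\theta_w\le g_w(V)$. This event has probability at most $\epsilon^2g_w(V)$. Hence
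$$\mathbb E\sum_{u,w}G''_{uw}\le\epsilon W.$$

At times after $2\epsilon$, the set $A$ contains $R=\{j:\rho_j\le2\epsilon\}$. Therefore $G'_{uw}\le\epsilon^{-3}\delta_{uw}(R)$, and (15) gives
$$\mathbb E[(G'_{uw})^2]\le\epsilon^{-6}a_{uw}(\epsilon)^2.$$
The simulations are independent, so (14) gives
$$\sum_{u,w}\mathbb E\big|\bar G'_{uw}-\mathbb E[G'_{uw}]\big|\le\frac{W}{\epsilon^4\sqrt{\ell'}}\le\epsilon W.$$
Since $\mathbb E[G']\le H$ entrywise, we conclude that
$$\mathbb E\sum_{u,w}(\bar G_{uw}-H_{uw})^+\le2\epsilon W.$$
Adding this to (19) proves the lemma. ∎
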